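# The Price of Few Rounds in Data-Driven Graph Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

In data-driven graph connectivity, a strategy sees samples from a distribution over connected subgraphs of a known $n$-vertex multigraph. It must then find a spanning tree of a fresh sample by probing edges. Stouras gave sequential strategies with a constant competitive ratio against the best non-adaptive strategy on series-parallel, bounded-treewidth and planar graphs. We study what remains of this guarantee when probes are submitted in $r$ batches.

The answer involves an explicit sequence $\kappa_r=1,\ 1/e,\ 1/(e^2-e),\dots$, with $\kappa_r\sim 1/(2r)$. Fix $\alpha,\eta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time $r$-round strategy with success probability $\alpha$ achieves ratio $(1-\eta)\alpha\kappa_r\ln n-C\ln\ln n$ on series-parallel multigraphs, where $C$ is an absolute constant. The analogous bound for an oracle with false negatives is unconditional.

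On series-parallel graphs the leading term is tight up to one round: $r+1$ rounds give ratio $\kappa_r\ln n+O(\log\log n)$ with success probability $1-o(1)$. On every sparse minor-closed family, $r$ rounds give ratio $(1+\eta)(\ln n)/r+O(1)$ for any constant failure probability.

**Key words:** Data-Driven Algorithms, Rounds of Adaptivity, Graph Connectivity, Noisy Queries, Series-Parallel Graphs

## 1 Introduction

The links of a damaged network are rarely inspected one at a time. Crews go out together, and the next inspections are planned when they report back. The operator therefore cares both about the number of inspections and about the number of times everyone has to wait.

Data-driven algorithm design [GR17] uses past instances to plan such decisions. Chawla et al. [CGT+20] applied it to search problems with correlated costs, and Stouras [Sto22] to finding a spanning tree of surviving links. That thesis shows that the best non-adaptive strategy is hard to approximate by another non-adaptive one. Adaptive strategies, however, come within a constant factor of it on series-parallel graphs, on graphs of bounded treewidth, and on sparse minor-closed families. The thesis also introduces a noisy oracle setting, developed further by Fotakis et al. [FGP+22], in which linearly many queries suffice on these families. The strategies behind these guarantees settle one cut before choosing the next, so they wait at least $n-1$ times.

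One might expect very little waiting to be necessary. For noisy OR and maximum finding, about $\log^* n$ rounds are needed and sufficient for a linear number of queries [GS10, CMM18]. Ghuge et al. [GGN21] give round trade-offs for stochastic submodular cover, but against the adaptive optimum and, for correlated inputs, in terms of the support size. Gu et al. [GLX25] prove a query lower bound for deciding connectivity under two-sided noise, where all vertex pairs are potential edges. We know of no earlier trade-off between rounds and probes in the models of [Sto22].

### 1.1 Contributions

Let $R(u)$ be the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $u$, and put
$$\kappa_r=1/R(r-1).$$
Then $\kappa_1=1$, $\kappa_2=1/e$ and $\kappa_3=1/(e^2-e)$. Wald's identity gives $2r-2\le 1/\kappa_r\le 2r$.

Our lower bounds hold on multigraphs that are both series-parallel and outerplanar. For success probability $\alpha$, using $r$ rounds costs a factor $\alpha\kappa_r\ln n-O(\log\log n)$. In the noisy setting this is unconditional (Theorem 3.1). For the competitive ratio of polynomial-time strategies it holds up to any fixed factor $1-\eta$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3.2). Some assumption is needed there, since an unrestricted strategy that knows the distribution can copy the benchmark.

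We complement these bounds with two algorithms. Each works in both settings and may fail with probability $\delta$.

a) On series-parallel graphs, Algorithm 1 uses $r+1$ rounds and has ratio $\kappa_r\ln n+O(\log\log n+\log(1/\delta))$.

b) On $\rho$-sparse minor-closed families, Algorithm 2 uses $r$ rounds and has ratio $\big(\sqrt{\ln(4n/\delta)/r}+2\sqrt\rho\big)^2+1$.

Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. If $r\to\infty$ and $r=o(\log n/\log\log n)$, then the best polynomial-time ratio on series-parallel graphs, with success probability $1-o(1)$, is
$$\Big(\frac12+o(1)\Big)\frac{\ln n}{r}.$$
At a constant success probability, the constant ratios of [Sto22] require $\Omega(\log n/\log\log n)$ rounds already at treewidth two, and $O(\log n)$ rounds suffice.

### 1.2 Organization

Section 2 defines the problem, a continuous model that covers both settings, and the game that produces $\kappa_r$. Section 3 proves the lower bounds and Section 4 presents the algorithms. Section 5 lists the remaining gaps. Two lemmas are proved in Appendix A.

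## 2 Graph Connectivity in Rounds

### 2.1 Problem Definition

We use the terminology of [Sto22]. The *moldgraph* $G=(V,E)$ is a known connected multigraph with $n\ge2$ vertices and $m$ edges. The *realized graph* is drawn from a distribution $\mathcal D$ over connected spanning subgraphs of $G$.

In the *basic model*, a strategy may sample $\mathcal D$, and a probe reveals whether an edge is realized. The benchmark $\mathrm{OPT}_{NA}$ is the least size of an edge set that contains a spanning tree of every graph in the support of $\mathcal D$. The *competitive ratio* is the expected number of probes divided by $\mathrm{OPT}_{NA}$.

In the *noisy setting*, each query to a realized edge independently returns "Yes" with probability $p\in(0,1)$. All other answers are "No". We write $\lambda=-\ln(1-p)$.

**Definition 2.1 (Rounds).** An *$r$-round strategy* submits at most $r$ batches of queries and receives the answers after each batch. It *succeeds* if the edges that were answered "Yes" connect $V$.

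Series-parallel graphs are two-terminal, as in [Sto22, Definition 4.4.4]. We call $G$ *$\rho$-minor-sparse* if each of its simple minors with $k$ vertices has at most $\rho k$ edges. Planar graphs have this property with $\rho=3$, and every graph has it with $\rho$ equal to its treewidth. In the running times of our algorithms, operations on real numbers have unit cost.

### 2.2 The Alarm Model and Learning from Samples

**Definition 2.2 (Alarm model).** Each edge has a known price $c_e\ge0$, with $c(E)>0$, and an unknown rate $z_e\ge0$. It also has an independent exponential *alarm* $T_e$ of rate $z_e$.

In each round, the algorithm may raise the *limit* $y_e$ of any edges, starting from $0$. It then *hears* the value of every alarm with $T_e\le y_e$. Its cost is $\sum_e c_ey_e$, and it succeeds if the heard edges connect $V$.

The rates are *admissible* if some random spanning tree $\mathbf T$ satisfies $\Pr[e\in\mathbf T]\le z_e$ for all $e$.

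Admissible rates satisfy
$$z(\text{edges crossing }\pi)\ \ge\ |\pi|-1\quad\text{for every partition }\pi\text{ of }V.\tag{1}$$

**Lemma 2.3.** *Suppose an $r$-round alarm algorithm for $G$ has expected cost at most $\Gamma c(E)$ and failure probability at most $\delta/2$, for all prices and admissible rates. With polynomial overhead, it yields $r$-round strategies with failure probability at most $\delta$ that*

*(a) make at most $m+\Gamma m/\lambda$ expected queries in the noisy setting;*

*(b) have competitive ratio at most $\Gamma+1$ in the basic model.*

*Proof of Lemma 2.3.* (a) Set $c_e=1/\lambda$, and implement limit $y_e$ by $\lceil y_e/\lambda\rceil$ queries in total. If the first "Yes" is answer number $j$, let $T_e$ be $(j-1)\lambda$ plus a rate-one exponential conditioned to be at most $\lambda$. Realized edges then have rate $1$ and the others rate $0$. These rates are admissible.

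(b) For a connected subgraph $G'$, let $P(G')\subseteq\mathbb R^E$ consist of the vectors that dominate a convex combination of spanning trees of $G'$. Draw $k=\lceil 2m^2/\delta\rceil$ samples. Let $x$ minimize $x(E)$ over the intersection of their polyhedra, with ties broken lexicographically. This takes polynomial time, by the equivalence of optimization and separation [GLS88]. The optimal non-adaptive set is feasible, so $x(E)\le\mathrm{OPT}_{NA}$.

We now use the leave-one-out argument of [CC05]. The optimum for $k+1$ samples is determined by at most $m$ inequalities. Hence at most $m$ samples change it when removed. By symmetry, the realized graph $G'$ has $x\notin P(G')$ with probability at most $m/(k+1)\le\delta/(2m)$. This event adds at most one probe in expectation.

Set $c_e=x_e$ and draw private exponentials $X_e$ of rate $x_e$. Probe $e$ in the first round with $y_e\ge X_e$. Report $T_e=X_e$ if $e$ is realized, and let $T_e=\infty$ otherwise. The rates are admissible whenever $x\in P(G')$. By memorylessness, $e$ is probed with probability at most $x_e\mathbf E[y_e]$. Summing over $e$ completes the proof. □

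### 2.3 Dividing the Scales among the Rounds

A *schedule* is a sequence $0\le b_1\le\dots\le b_r=1$. For $s\in[0,1]$, define
$$\operatorname{wait}(s)=\min\{b_j-s:\ b_j\ge s\}.$$
Informally, round $j$ settles the parts of the graph of size up to $n^{b_j}$. An edge that matters at size $n^s$ must then be given a limit of about $\operatorname{wait}(s)\ln n$ before we know whether it is needed.

**Lemma 2.4.** *(a) There is a random schedule with $\mathbf E[\operatorname{wait}(s)]\le\kappa_r$ for every $s\in[0,1]$.*

*(b) There is a distribution $\mu$ on $[0,1)$ with $\mathbf E_{s\sim\mu}[\operatorname{wait}(s)]\ge\kappa_r$ for every schedule.*

Both objects are given explicitly in Appendix A. For $r=2$, this is the minimax-regret pricing game of Bergemann and Schlag [BS08].

## 3 Deriving Hardness for Strategies with Few Rounds

In both theorems, $C$ is a sufficiently large absolute constant.

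**Theorem 3.1.** *For all large $n$ and every $r\ge1$, there are a series-parallel outerplanar moldgraph with at most $n$ vertices and a distribution over its spanning trees with the following property. In the noisy setting, every $r$-round strategy with success probability $\alpha$ makes at least*
$$\frac m\lambda\big(\alpha\kappa_r\ln n-C\ln\ln n\big)$$
*queries in expectation, even if it knows the distribution.*

**Theorem 3.2.** *Fix $\alpha,\eta\in(0,1]$ and a polynomial-time computable $r=r(n)$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. In the basic model, no polynomial-time $r$-round strategy has success probability at least $\alpha$ and competitive ratio at most*
$$(1-\eta)\,\alpha\kappa_r\ln n-C\ln\ln n$$
*on all $n$-vertex series-parallel outerplanar moldgraphs, for all large $n$.*

### 3.1 The Hard Instance

Fix $h\ge2$ and set
$$S=16h^9,\qquad N=S^h,\qquad \sigma=\ln S,\qquad q=h^{-2}.$$
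The vertices are $0,\dots,N$. For $0\le i\le h$, the *nodes of level $i$* are the intervals $[aS^i,(a+1)S^i]\subseteq[0,N]$ with $a$ an integer. They form a complete $S$-ary tree.

Every node other than the root has a *bundle* of parallel edges between its endpoints. The resulting graph is series-parallel. It is also outerplanar, because the intervals do not cross.

Take $\mu$ from Lemma 2.4 and let $\mu_i=\mu\big([i/h,(i+1)/h)\big)$ for $0\le i<h$. Choose a positive integer $\omega_i\in[h^2\mu_i,\,h^2\mu_i+2]$. A node $v$ of level $i$ gets weight $w_v=\omega_iS^i$, and the size of its bundle will be proportional to $w_v$. Level $i$ carries at least a fraction $(1-2/h)\mu_i$ of the total weight $W$.

Each node is *idle*, *active* or *broken*. The states are generated from the top down, with independent choices:

1. The root is idle.
2. No child of an idle node is broken.
3. An active or broken internal node has exactly one broken child, chosen uniformly.
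4. An unbroken leaf is active. Any other unbroken node below the root is active with probability $q$, and idle otherwise.

Exactly the bundles of active nodes contain realized edges. Regard each bundle as a single edge. By induction, the active bundles in the subtree of an unbroken node form a spanning tree of its interval. For a broken node they form two trees that separate its endpoints. So the realized graph is connected, and a successful strategy must get a "Yes" from every active bundle.

A node needs its bundle only if one of its children is broken. We will show that this is hard to tell while the strategy is still missing realized edges further down.

### 3.2 A Game on the Tree of Bundles

Give every active node an independent rate-one exponential alarm $T_v$, and set $T_v=\infty$ for all other nodes. Write $\mathbf P$ for the resulting law. A *player* raises limits $y_v\in[0,\infty]$ over $r$ rounds, as in Definition 2.2, and *wins* if it hears every active node. Its cost is
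$$K=\sum_v\frac{w_v}{W}\,\mathbf E\big[\min(y_v,\ln N)\big].$$

**Lemma 3.3.** *An $r$-round player that wins with probability $\alpha$ has $K\ge\alpha\kappa_r\ln N-9\sigma$.*

The bound is linear in $K$ and $\alpha$, so we may assume that the player is deterministic.

The proof rests on a lemma about a planted path. Detecting such paths by likelihood ratios is studied in [ACHZ08], for observations that are not chosen adaptively.

Fix an internal node $v$. Let $\mathbf P_0$ be $\mathbf P$ conditioned on $v$ and all its ancestors being idle. Obtain $\mathbf P_1$ from $\mathbf P_0$ by declaring a uniformly random child $c$ of $v$ broken and regenerating the subtree of $c$. Following broken children from $c$ gives a path to a leaf, called the *trail*. The trail is *weak* if it has a node $u$, at some depth $d\ge0$ below $c$, with $y_u\le d\sigma$.

**Lemma 3.4.** *Stop the player between rounds according to any stopping rule, and let $\mathcal E$ be an event determined by its observations. Then*
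$$\mathbf P_1[\mathcal E\text{ holds and the trail is weak}]\ \le\ \mathbf P_0[\mathcal E]+2/h.$$

*Proof of Lemma 3.4.* Split each round into steps that raise one limit each. Steps after the stop do nothing. Let $\mathcal F_t$ be generated by the first $t$ observations, and let $\mathbf P_1^c$ be $\mathbf P_1$ conditioned on the choice of $c$.

We first bound a likelihood ratio for one child $c$. For a node $u$ at depth $d$ below $c$, let $H_u$ be the event that all ancestors of $u$ are idle, $u$ is active, and $T_u>d\sigma$. Then
$$\mathbf P_0[H_u]\ge(1-q)^d\,q\,S^{-d}\ge qS^{-d}/2.$$

Under $\mathbf P_1^c$, the trail passes through $u$ with probability $S^{-d}$. Given that it does, all alarms except $T_u$ have the same joint law as under $\mathbf P_0[\,\cdot\mid H_u]$. Indeed, in both cases the ancestors of $u$ have infinite alarms, their other children are unbroken, and the nodes below $u$ follow rule 3. The two runs coincide as long as $y_u\le d\sigma$.

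Let $Z$ count the nodes $u$ in the subtree of $c$ for which $H_u$ holds. For $\mathcal A\in\mathcal F_t$, a union bound gives
$$\mathbf P_1^c[\mathcal A,\text{ weak after step }t]\ \le\ \sum_uS^{-d(u)}\,\mathbf P_0[\mathcal A\mid H_u]\ \le\ \frac2q\,\mathbf E_0[Z\mathbf 1_{\mathcal A}].$$
So the left side has a density $L_c(t)\le(2/q)\,\mathbf E_0[Z\mid\mathcal F_t]$ with respect to $\mathbf P_0$ on $\mathcal F_t$.

The contribution of depth $d$ to $Z$ is dominated by $\mathrm{Bin}(S^d,S^{-d})$, whose second moment is at most $2$. Hence $\mathbf E_0Z^2\le2h^2$, and
$$\mathbf E_0[L_c(t)^2]\le8h^6.\tag{2}$$

We have $L_c(0)=1$. Since weakness can only be lost, $L_c$ is a $\mathbf P_0$-supermartingale.

Moreover, $L_c$ changes only at steps inside the subtree of $c$. Under both $\mathbf P_0$ and $\mathbf P_1^c$, that subtree is independent of the remaining alarms, which have the same law. Conditioning on the observations of a deterministic player preserves both facts. An observation outside the subtree therefore has the same conditional law under the two measures, and is conditionally independent of the trail.

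Next we average over the children. Put $B=8h^7$, $\tilde L_c=\min(L_c,B)$ and $\tilde L=S^{-1}\sum_c\tilde L_c$. By (2), $\mathbf E_0[L_c-\tilde L_c]\le 8h^6/B=1/h$.

The process $B-\tilde L_c$ is a submartingale with values in $[0,B]$. Thus
$$\sum_t\mathbf E_0\big[(\Delta\tilde L_c(t))^2\big]\le B^2-(B-1)^2\le2B.$$
The function $\psi(x)=(x-1)_+^2$ satisfies $\psi'\ge0$ and $\psi(x+\Delta)\le\psi(x)+\psi'(x)\Delta+\Delta^2$. The process $\tilde L$ is a supermartingale that starts at $1$, and each step changes at most one of its terms. At the final step, therefore,
$$\mathbf E_0\psi(\tilde L)\le 2B/S=h^{-2},$$
and so $\mathbf E_0(\tilde L-1)_+\le1/h$.

The probability in the statement equals $\mathbf E_0[\mathbf 1_{\mathcal E}\,S^{-1}\sum_cL_c]$. By the two estimates above, it is at most $\mathbf P_0[\mathcal E]+2/h$. □

*Proof of Lemma 3.3.* Let $\mathbf P_*$ be the measure $\mathbf P_1$ for the root. We run the player under $\mathbf P_*$, extending its behaviour arbitrarily to observations that are impossible under $\mathbf P$.

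Let $\gamma_i$ be the node of the trail at level $i$. It is uniform on that level. Let $y_i(j)$ be its limit after round $j$, and define the *front*
$$\varphi_j=\min\Big\{h-1,\ \min_{0\le i<h}\big(i+y_i(j)/\sigma\big)\Big\}.$$
The front starts at $\varphi_0=0$ and never decreases.

*The front must reach the top.* Let $\mathcal E$ be the event that, after round $r$, some root-to-leaf path has no heard alarm. Under $\mathbf P_*$ this always holds. Under $\mathbf P$ it implies a loss, since every such path contains an active node. If $\varphi_r<h-1$, then the trail is weak. Lemma 3.4 at the root gives
$$\mathbf P_*[\varphi_r=h-1]\ge\alpha-2/h.\tag{3}$$

*Moving the front requires high limits ahead of it.* Let $j(i)$ be the first $j\ge1$ with $\varphi_j>i-1$, or $r$ if there is none. Put $Y_i=\min\{y_i(j(i)),\ln N\}$. By the definition of the front, $Y_i\ge\sigma(\varphi_{j(i)}-i)$.

Suppose $\varphi_r=h-1$. Then $b_j=\min\{1,(\varphi_j+2)/h\}$ is a schedule, and $b_{j(i)}\ge(i+1)/h$. For $s\in[i/h,(i+1)/h)$ we get
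$$\operatorname{wait}(s)\ln N\le\sigma(\varphi_{j(i)}+2-i)\le Y_i+2\sigma.$$
Lemma 2.4(b) and (3) now imply
$$\sum_i\mu_i\,\mathbf E_*Y_i\ \ge\ (\alpha-2/h)\,\kappa_r\ln N-2\sigma\ \ge\ \alpha\kappa_r\ln N-4\sigma.\tag{4}$$

*Typical nodes receive the same limits.* Let $k_i$ be the average of $\mathbf E[\min(y_v,\ln N)]$ over the nodes $v$ of level $i$. Since $j(0)=1$ and the first round is fixed in advance, $\mathbf E_*Y_0\le k_0$.

Now fix a node $v$ of level $1\le i<h$ and a threshold $\theta\in[0,\ln N)$. Given $\gamma_i=v$, the alarms and the trail below $v$ follow the measure $\mathbf P_1$ for $v$.

If $Y_i>\theta$, then $y_v$ first exceeds $\theta$ in a round $j$ with $\varphi_{j-1}\le i-1$. At the start of that round, the trail below $v$ is weak. Apply Lemma 3.4, stopping the player when it is about to raise $y_v$ above $\theta$. This gives
$$\mathbf P_*[Y_i>\theta\mid\gamma_i=v]\le\mathbf P_0[y_v>\theta]+2/h\le\mathbf P[y_v>\theta]+3/h.$$
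The last step holds because $\mathbf P_0$ conditions on an event of probability at least $1-hq=1-1/h$. Integrating over $\theta$ and averaging over $v$ yields $\mathbf E_*Y_i\le k_i+3\sigma$.

Finally, $K\ge(1-2/h)\sum_i\mu_ik_i\ge\sum_i\mu_ik_i-2\sigma$. Combining this with (4) proves the lemma. □

### 3.3 Reductions to the Noisy Setting and the Basic Model

In both reductions, the answers in an active bundle are determined by an independent random *secret*, which includes any oracle noise. For a list $Q$ of queries in the bundle of $v$, let $f_v(Q)$ be the probability that all of them return "No", given that $v$ is active. Let $Q_v$ be the list of queries that a strategy makes in this bundle.

**Lemma 3.5.** *Every $r$-round strategy with success probability $\alpha$ satisfies*
$$\sum_v\frac{w_v}W\,\mathbf E\big[\min(-\ln f_v(Q_v),\ln N)\big]\ \ge\ \alpha\kappa_r\ln N-9\sigma.$$

*Proof of Lemma 3.5.* A randomized player simulates the strategy. In each round it appends the new queries to $Q_v$ and sets $y_v=-\ln f_v(Q_v)$. It answers "No" until it reaches the first prefix $Q$ with $-\ln f_v(Q)\ge T_v$. There it answers "Yes", draws the secret conditioned on the answers so far, and uses that secret from then on.

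For an active node, $\Pr[T_v>-\ln f]=f$. Thus every answer has the correct conditional distribution. If the strategy succeeds, the player wins, so Lemma 3.3 applies. □

*Proof of Theorem 3.1.* Take the largest $h$ with $N+1\le n$. Then $\sigma=O(\ln\ln n)$ and $\ln N\ge\ln n-O(\ln\ln n)$.

Give node $v$ a bundle of $w_v$ edges, so that $m=W$. In each active bundle, realize one uniformly random edge. By convexity, $f_v(Q)\ge e^{-\lambda|Q|/w_v}$. The left side of Lemma 3.5 is therefore at most $\lambda/m$ times the expected number of queries. □

For the basic model we use a theorem of Dinur and Steurer [DS14]. For every $\gamma>0$, it is NP-hard to approximate Set Cover within $(1-\gamma)\ln|U|$, on instances with universe $U$ and polynomially many sets.

Encoding Set Cover in a bundle comes from [Sto22, Lemma 4.2.4]. Extracting partial covers from a strategy and iterating follows [CGT+20, Section 4.2].

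*Proof of Theorem 3.2.* Suppose such a strategy exists. Let $(U,\mathcal S)$ be a large Set Cover instance with optimum $L$; we try every possible value of $L$. Take the largest $h$ with $N\le|U|^{\eta/2}$, and let $n=N+1$. We build a cover in stages, and $U'$ denotes the set of elements still uncovered.

The bundle of $v$ has one edge $(j,A)$ for each $j\in[w_v]$ and $A\in\mathcal S$. Its secret is a uniform pair $(j,u)\in[w_v]\times U'$, and the realized edges are those $(j,A)$ with $u\in A$. The instance has polynomial size and can be sampled efficiently. Probing an optimal cover for every pair $(v,j)$ shows that $\mathrm{OPT}_{NA}\le LW$.

Call a family $\mathcal C\subseteq\mathcal S$ *efficient* if the fraction of $U'$ that it leaves uncovered is at most
$$e^{-(1+\eta)|\mathcal C|/L}-1/N.$$
A run of the strategy probes one family for each pair $(v,j)$. If none of these families is efficient, convexity gives
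$$f_v(Q_v)+1/N\ \ge\ e^{-(1+\eta)|Q_v|/(Lw_v)},$$
and hence
$$\min(-\ln f_v(Q_v),\ln N)\ \le\ (1+\eta)\frac{|Q_v|}{Lw_v}+\ln2.$$

Let $\Gamma$ be the competitive ratio, and let $\xi$ be the probability that a run contains an efficient family. By Lemma 3.5,
$$\alpha\kappa_r\ln N-9\sigma\ \le\ (1+\eta)\Gamma+\ln2+\xi\ln N.$$
For $C$ large enough, the assumed bound on $\Gamma$ forces $\xi\ge1/\ln N$. Polynomially many runs therefore find an efficient family with high probability. Add it to the cover, update $U'$, and repeat. There are at most $|U|$ stages.

An efficient family $\mathcal C$ multiplies $|U'|$ by at most $e^{-(1+\eta)|\mathcal C|/L}$. So all stages before the last use at most $L\ln|U|/(1+\eta)$ sets in total. The last uses at most $L\ln N/(1+\eta)$ sets, because the uncovered fraction is nonnegative.

The resulting cover has size at most $\frac{1+\eta/2}{1+\eta}\,L\ln|U|$. By [DS14], this implies $\mathrm{NP}\subseteq\mathrm{BPP}$. □

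## 4 Competing with the Non-Adaptive Benchmark in Few Rounds

By Lemma 2.3, it is enough to work in the alarm model with admissible rates. Throughout, $\delta\in(0,1)$.

### 4.1 An Algorithm for Series-Parallel Graphs

Merge parallel edges by giving them a common limit and adding their prices and rates. This leaves $m'\le2n$ edges. Give them weights
$$w_e=\frac{c_e}{2c(E)}+\frac1{2m'}.$$
The weights sum to $1$, and each is at least $1/(4n)$. Put $\Lambda=\ln(4n)$ and $\varepsilon=1/\Lambda<1/2$.

Fix a binary series-parallel decomposition of $G$, and call its subgraphs *pieces*. For a threshold $M\in(0,1]$, define *lengths* from the top down. Let $\ell_M(G)=1$, and for a child $Q$ of $P$ let
$$\ell_M(Q)=\begin{cases}\ell_M(P)&\text{if }P\text{ is a parallel composition,}\\[4pt] \ell_M(P)\,\dfrac{\min(w(Q),M)}{\min(w(P),M)}&\text{if }P\text{ is a series composition.}\end{cases}$$

The series steps above an edge $e$ correspond to disjoint intervals $(\ln w(Q),\ln w(P))\subseteq[-\Lambda,0]$. The quantity $\ln(1/\ell_M(e))$ is their total length below $\ln M$. As a function of $\ln M$, it is therefore nondecreasing, $1$-Lipschitz, and zero at $-\Lambda$.

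Call an edge *open* if the heard edges do not connect its endpoints.

> **Algorithm 1: Series-parallel graphs in $r+1$ rounds**
>
> 1. Draw a schedule as in Lemma 2.4(a), and set $M_j=e^{(b_j-1)\Lambda}$.
> 2. In round $j=1,\dots,r$, raise the limit of every open edge $e$ to $\ln\frac1{\varepsilon\,\ell_{M_j}(e)}$.
> 3. Let $B$ be the set of open edges between the components of the two terminals. In round $r+1$, increase the limits in $B$ by $2\ln(4/\delta)$, and those of the other open edges by $2\ln(4n/\delta)$.

**Theorem 4.1.** *On series-parallel moldgraphs, Algorithm 1 fails with probability at most $\delta/2$ and has expected cost at most $\Gamma c(E)$, where*
$$\Gamma=\kappa_r\ln(4n)+2\ln\ln(4n)+O(\ln(4/\delta)).$$
*Hence $r+1$ rounds suffice, with failure probability at most $\delta$, for competitive ratio $\Gamma+1$ in polynomial time and for $m+\Gamma m/\lambda$ expected noisy queries.*

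The proof uses the following lemma, which is proved in Appendix A.

**Lemma 4.2.** *Fix the schedule.*

*(a) After round $j\le r$, the open edges with $\ell_{M_j}(e)\le\varepsilon$ have expected weight $O(\varepsilon)$.*

*(b) After round $r$, the open edges outside $B$ have expected weight $O(\varepsilon)$.*

*Proof of Theorem 4.1.* For an edge $e$, let $s_e$ be the largest $s\in[0,1]$ such that $\ell_M(e)\ge\varepsilon$ at $M=e^{(s-1)\Lambda}$. This value does not depend on the schedule.

Consider the first round $j$ with $b_j\ge s_e$. By the Lipschitz property, the limit of $e$ after that round is at most $2\ln\Lambda+\Lambda\operatorname{wait}(s_e)$. Its expectation is at most $2\ln\Lambda+\kappa_r\Lambda$.

In a later round $i+1\le r$, the limit grows by at most $\Lambda(b_{i+1}-b_i)$. It grows only if $e$ is open and $\ell_{M_i}(e)\le\varepsilon$. Since $c_e\le2c(E)w_e$, Lemma 4.2(a) bounds the total expected cost of these increases by $O(\varepsilon\Lambda)\,c(E)=O(c(E))$. By Lemma 4.2(b), the last round costs $O(\ln(4/\delta))\,c(E)$ in expectation.

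For correctness, contract the components found in the first $r$ rounds. Property (1) still holds, and the unheard alarms are memoryless. If $z(B)\ge1/2$, an edge of $B$ is heard with probability at least $1-\delta/4$, and we contract $B$. Otherwise we delete $B$.

In either case, every partition $\pi$ of the remaining graph has crossing rate at least $(|\pi|-1)/2$. Raise the remaining limits continuously. The expectation of the number of components minus one then decays at exponential rate at least $1/2$, and it ends below $\delta/4$. □

### 4.2 An Algorithm for Sparse Minor-Closed Families

A *super-edge* is the set of all edges between two components of the current forest. As in [Sto22, FGP+22], we charge queries to the super-edges that get contracted. Here all super-edges are processed at once, under a budget that grows exponentially.

> **Algorithm 2: Minor-sparse graphs in $r$ rounds**
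>
> Let $\beta\in(0,1)$, $\ t=\ln(4n/\delta)/(\beta r)$ and $\tau(s)=c(E)e^{\beta s}/n$.
>
> *Simulated process.* Start with an empty forest $F$ and clocks $u_e=0$. At time $s$, the clocks in each super-edge $B$ run at speed $\min\{1,\tau(s)/c(B)\}$. All other clocks are stopped. When $u_e$ reaches $T_e$, add $e$ to $F$.
>
> *Each of the $r$ rounds.* Raise every limit to $u_e+t$. Then simulate the process for $t$ more units of time.

No clock runs faster than $1$, so each round supplies everything the simulation needs.

**Theorem 4.3.** *On $\rho$-minor-sparse moldgraphs, Algorithm 2 with a suitable $\beta$ fails with probability at most $\delta/2$ and has expected cost at most $\Gamma c(E)$, where*
$$\Gamma=\Big(\sqrt{\ln(4n/\delta)/r}+2\sqrt\rho\Big)^2.$$
*Hence $r$ rounds suffice, with failure probability at most $\delta$, for competitive ratio $\Gamma+1$ in polynomial time and for $m+\Gamma m/\lambda$ expected noisy queries.*

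*Proof of Theorem 4.3.* Let $d+1$ be the number of components of $F$, and define
$$\Phi=\tau d+\sum_Bc(B),$$
where the sum is over the current super-edges. Initially $\Phi\le2c(E)$.

A super-edge $B$ is contracted at rate $z(B)\min\{1,\tau/c(B)\}$, and this lowers $\Phi$ by $\tau+c(B)$. The product of these two quantities is at least $\tau z(B)$. By (1), the drift of $\Phi$ is at most $\beta\tau d-\tau d$. Therefore
$$\mathbf E\,\Phi(rt)+(1-\beta)\,\mathbf E\int_0^{rt}\tau(s)\,d(s)\,\mathrm ds\ \le\ 2c(E).$$
In particular, $\Pr[d(rt)\ge1]\le2c(E)/\tau(rt)=\delta/2$.

While $d\ge1$, there are at most $\rho(d+1)\le2\rho d$ super-edges. So $\sum_ec_eu_e$ grows at rate at most $2\rho\tau d$. Each final limit is at most $u_e+t$, and the expected cost is at most
$$\Big(\frac{\ln(4n/\delta)}{\beta r}+\frac{4\rho}{1-\beta}\Big)c(E).$$
Minimizing over $\beta$ gives the stated bound. □

## 5 Concluding Remarks & Future Work

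The need for many rounds starts at treewidth two. Suppose the moldgraph is a tree with parallel edges. In round $j$, raise the limits of every unresolved bundle to $t_j$, where $t_1=2$ and $t_{j+1}=e^{t_j/2}$. Each bundle has rate at least $1$, so the expected cost is at most $(2+\sum_je^{-t_j/2})\,c(E)=O(c(E))$. For a constant failure probability, $O(\log^*n)$ rounds suffice.

Three gaps remain. For a constant ratio, the number of rounds lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$. For fixed $r\ge2$ on series-parallel graphs, the coefficient of $\ln n$ lies between $\kappa_r$ and $\min\{\kappa_{r-1},1/r\}$. On planar graphs and graphs of larger bounded treewidth, it lies between $\kappa_r$ and $1/r$, which differ by a factor of at most two. We do not know whether these larger families are strictly harder than series-parallel graphs.

## Bibliography

[ACHZ08] E. Arias-Castro, E. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 36, 2008.

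[BS08] D. Bergemann and K. Schlag. Pricing without priors. *Journal of the European Economic Association*, 6, 2008.

[CC05] G. Calafiore and M. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102, 2005.

[CGT+20] S. Chawla, E. Gergatsouli, Y. Teng, C. Tzamos, and R. Zhang. Pandora's box with correlations: learning and approximation. *FOCS*, 2020. arXiv:1911.01632.

[CMM18] V. Cohen-Addad, F. Mallmann-Trenn, and C. Mathieu. Instance-optimality in the noisy value- and comparison-model. arXiv:1806.08182, 2018.

[DS14] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

[FGP+22] D. Fotakis, E. Gergatsouli, C. Pipis, M. Stouras, and C. Tzamos. Graph connectivity with noisy queries. arXiv:2208.10423, 2022.

[GGN21] R. Ghuge, A. Gupta, and V. Nagarajan. The power of adaptivity for stochastic submodular cover. arXiv:2106.16115, 2021.

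[GLS88] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[GLX25] Y. Gu, X. Li, and Y. Xu. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. arXiv:2502.04632, 2025.

[GR17] R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM Journal on Computing*, 46(3), 2017.

[GS10] N. Goyal and M. Saks. Rounds vs. queries tradeoff in noisy computation. *Theory of Computing*, 6:113–134, 2010.

[Khr71] V. M. Khrapchenko. A method of determining lower bounds for the complexity of Π-schemes. *Mathematical Notes*, 10, 1971.

[Sto22] M. Stouras. *Data-Driven Algorithms for Graph Connectivity Problems* (title translated from Greek). Diploma thesis, National Technical University of Athens, 2022.

## Appendix A: Omitted Proofs

*Proof of Lemma 2.4.* Set $R(u)=0$ for $u<0$. Conditioning on the first summand gives, for $u\ge0$,
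$$R(u)=1+\int_{u-1}^uR.$$
Thus $R(0)=1$, and $R'(u)=R(u)-R(u-1)>0$ for almost every $u>0$. The solution is $R(u)=\sum_{0\le j\le u}(-1)^j(u-j)^je^{u-j}/j!$.

Write $k=r-1$, $\kappa=\kappa_r$ and $x=1-s$. In this coordinate, a schedule consists of the point $0$ and $k$ further points of $[0,1]$. The wait is the distance from $x$ down to the nearest point.

(a) Draw $U$ uniformly from $[0,1)$, and use the points $\kappa R(U+j)$ for $j=-1,\dots,k-1$. If $x<\kappa$, the wait is below $\kappa$. Otherwise $x=\kappa R(u)$ for some $u\in[0,k]$. The largest $U+j\le u$ is uniform on $[u-1,u]$, so the expected wait is exactly
$$\kappa\Big(R(u)-\int_{u-1}^uR\Big)=\kappa.$$

(b) Draw $u\in[0,k]$ with $\Pr[u\ge a]=Y(a):=\kappa R(k-a)$ for $a\ge0$. Let $\mu$ be the law of $1-\kappa R(u)$.

Moving a point from below $\kappa$ up to $\kappa$ cannot increase the wait under $\mu$. So we may write the $k$ free points as $\kappa R(a_j)$, with $a_j\in[0,k]$.

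Let $\nu$ be the product of the Stieltjes measure $\mathrm dR(t)$ on $[0,k]$, including its unit atom at $0$, with the law of $u$. The expected wait equals
$$\kappa\,\nu\big(t\le u\text{ and }[t,u]\text{ contains no }a_j\big).$$
Put $J(a)=\nu(t\le a\le u<t+1)$. Restricting to intervals shorter than $1$ and using a union bound, the expected wait is at least
$$\kappa\Big(\nu(t\le u<t+1)-\sum_jJ(a_j)\Big).\tag{5}$$
Equality holds for each schedule from part (a). For those schedules, intervals of length at least $1$ contain some $a_j$, and shorter intervals contain at most one.

The function $J$ is absolutely continuous on $[0,k]$, because the only atoms are at $t=0$ and $u=k$. Almost everywhere,
$$J'(a)=R'(a)\big(Y(a)-Y(a+1)\big)+Y'(a)\big(R(a)-R(a-1)\big).$$
This vanishes, since $Y'(a)=-(Y(a)-Y(a+1))$. So (5) does not depend on the schedule. Averaging over the schedules of part (a) shows that its value is $\kappa$. □

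*Proof of Lemma 4.2.* Write $M=M_j$ and $\ell=\ell_M$. Skipping edges whose endpoints are already connected does not change the components. After round $j$, they are therefore the components of
$$F=\big\{e:\ T_e\le\ln(1/(\varepsilon\ell(e)))\big\}.$$
Each edge is missing from $F$ independently, with probability $(\varepsilon\ell(e))^{z_e}$.

A piece $P$ is *light* if $w(P)\le M$, and *heavy* otherwise. It is *split* if $F$ does not connect its terminals inside $P$.

Let $\zeta(P)$ be the probability that the tree $\mathbf T$ of Definition 2.2 connects the terminals of $P$ inside $P$. Then $\zeta(e)\le z_e$. For a piece with children $P_1,P_2$,
$$\zeta(P)=\begin{cases}\zeta(P_1)+\zeta(P_2)&\text{(parallel),}\\ \zeta(P_1)+\zeta(P_2)-1&\text{(series).}\end{cases}\tag{6}$$
Indeed, a spanning tree connects the terminals in at most one of two parallel children, and in at least one of two series children.

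**Step 1: a light piece $P$ is split with probability at most $(\varepsilon\ell(P))^{\zeta(P)}$.**

We use induction. Edges and parallel compositions are immediate.

For a series composition, put $a_i=\varepsilon\ell(P_i)$, $\zeta_i=\zeta(P_i)$, $x=a_1^{\zeta_1}$ and $y=a_2^{\zeta_2}$. Since $a_1+a_2=\varepsilon\ell(P)$, it suffices to prove
$$D:=x+y-xy\ \le\ (a_1+a_2)^{\zeta_1+\zeta_2-1}$$
for $(\zeta_1,\zeta_2)$ in the triangle with vertices $(1,1)$, $(1,0)$ and $(0,1)$.

The inequality holds at the vertices. As a function of $(\ln x,\ln y)$, the quantity $\ln D$ has Hessian
$$\frac{xy}{D^2}\begin{pmatrix}1-y&-1\\-1&1-x\end{pmatrix}.$$
So $\ln D$ is convex along every line parallel to a side of the triangle. The logarithm of the right side is affine. The inequality thus extends to the sides, and then to the whole triangle.

**Step 2: a bound for lists of pieces.**

Consider edge-disjoint light pieces $Q_0,Q_1,\dots,Q_k$, where each $Q_i$ with $i\ge1$ is marked *series* or *parallel*. Suppose that the series members have total length at most $2$, and that for every $i$,
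$$\sum_{\text{series }j\le i}\big(1-\zeta(Q_j)\big)\ \le\ \zeta(Q_0)+\sum_{\text{parallel }j\le i}\zeta(Q_j).\tag{7}$$
Call the list *blocked* if $Q_0$ is split, and some series member is split together with all parallel members before it. We claim that this has probability at most $6\varepsilon$.

For a series member $Q_i$, let $d_i=1-\zeta(Q_i)$, and let $D_i$ be the sum of $d_j$ over the earlier series members. By Step 1, independence and (7), the list is blocked at $i$ with probability at most
$$\varepsilon^{D_i+d_i}\big(\varepsilon\ell(Q_i)\big)^{1-d_i}\ \le\ \varepsilon^{1+D_i}\big(\ell(Q_i)+d_i\big).$$
The inequality is weighted AM–GM. For each integer $t\ge0$, the indices with $D_i\in[t,t+1)$ have $\sum d_i\le2$. So the sum over $i$ is at most $\varepsilon\big(2+2/(1-\varepsilon)\big)\le6\varepsilon$.

**Step 3: open edges inside a maximal light piece $Q$.**

For $e\in Q$, list $Q_0=e$ followed by the siblings met on the way up to $Q$. Mark each sibling by the type of its parent. The series members have total length at most $\ell(Q)\le1$. Condition (7) follows from (6) and $\zeta\ge0$.

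If an unsplit parallel member precedes all split series members, then $F$ connects the endpoints of $e$. So an open edge either has a blocked list or is *pivotal* for $Q$. Pivotal means that $e\notin F$, all series members are unsplit, and all parallel members are split.

Edges with blocked lists have total expected weight at most $6\varepsilon$. The endpoints of a pivotal edge are connected in $F$ to the two terminals of $Q$. When $M=1$ we have $Q=G$, and this proves (b).

For (a), we use an induction in the style of Khrapchenko's formula bound [Khr71]. Every light piece $P$ satisfies
$$\sum_{e\text{ pivotal for }P}\frac{w_e}{\ell(e)}\ \le\ \frac{w(P)}{\ell(P)}.$$
For a parallel composition, the bounds of the children add up. For a series composition, both children have the same ratio $w/\ell$ as $P$. Only one of them can contain edges pivotal for $P$, because that child must be split and the other unsplit.

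It follows that the pivotal edges of $Q$ with $\ell(e)\le\varepsilon$ have weight at most $\varepsilon w(Q)/\ell(Q)$. If $Q=G$ or $Q$ has a parallel parent, then $\ell(Q)=1$. These pieces contribute at most $\varepsilon$ in total.

If $Q$ has a series parent, then $\ell(Q)=w(Q)/M$. Its open pivotal edges of length at most $\varepsilon$ contribute at most $\min\{w(Q),\varepsilon M\}$. They contribute nothing if $Q$ is unsplit, or if $F$ connects its terminals outside $Q$.

**Step 4: maximal light pieces with a series parent.**

The heavy pieces form a tree with fewer than $1/M$ leaves. The light children of these leaves contribute at most $2\varepsilon$.

The heavy pieces with exactly one heavy child form at most $2/M$ paths. Cut these greedily into at most $3/M$ subpaths, so that the light children of each subpath have total weight at most $2M$.

Let $Q$ be a light child with a series parent on one of these subpaths. Form two lists that start at $Q_0=Q$. One continues upward through the light children of the subpath, and the other continues downward. Members are again marked by the type of their parent.

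In each list, the series members have total length at most $2$. Along any stretch of the subpath, (6) and $0\le\zeta\le1$ give
$$\sum_{\text{series}}(1-\zeta)\ \le\ 1+\sum_{\text{parallel}}\zeta,$$
where the sums are over light children. Taking stretches with $Q$ at one end gives (7) for both lists.

Suppose both lists reach an unsplit parallel member before any split series member. The downward list then shows that the sibling of $Q$ is unsplit. The upward list shows that the terminals of the parent of $Q$ are connected outside that parent. So $F$ connects the terminals of $Q$, and $Q$ contributes nothing.

A piece $Q$ can therefore contribute in only two cases:

- One of its lists is blocked. By Step 2, such pieces contribute at most $12\varepsilon$ in expectation.
- It is the highest or the lowest split light child with a series parent on its subpath. Such pieces contribute at most $2\cdot(3/M)\cdot\varepsilon M=6\varepsilon$.

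Adding all the contributions proves (a). □
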